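\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\intr}{\operatorname{int}}

\title{Pathological Shrink-Wrapping trajectories in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renegar's Shrink-Wrapping dynamics for Linear Programming (LP) moves a strictly feasible point towards the solution of a hyperbolic relaxation built at that point. On the strength of planar experiments, Zinchenko conjectured that the total curvature of the resulting trajectory is controlled by the dimension $\ell$ of the feasible region, and not by the number $n$ of inequalities.

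We disprove the conjecture for every $\ell\ge2$ in its original setting: the relaxation has order $\ell-1$, the trajectory starts at the analytic center, and the optimum is unique and nondegenerate. For fixed $\ell$ we construct badly scaled simple polytopes with $n$ facets on which the trajectory has total curvature $\Omega(n^{\ell-1})$, while the central path of the same LP has total curvature below $4$. For fixed $\ell\ge3$, with redundant inequalities allowed, we also prove an affine invariant bound: a polygonal path that tracks all slacks of the trajectory within a fixed power of $n$ may need $\Omega(n^{1-1/\lceil\ell/2\rceil}/\ln n)$ segments.

Finally, we find the local rate of Zinchenko's bisection scheme on a triangle. It is slower than quadratic.
\end{abstract}

\section{Introduction}

Let an LP be given in inequality form,
\begin{equation}\label{LP}
\max_y\{f^Ty:\ y\in P\},\qquad P=\{y\in\R^\ell:\ Gy\le h\},
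\end{equation}
where $G\in\R^{n\times\ell}$, $f\neq\mathbf 0$, the inequalities are strictly feasible, and $P$ is bounded. Path-following methods solve \eqref{LP} by approximating a curve with line segments. The total curvature of the curve is a traditional measure of how hard this is.

For the central path, the total curvature averaged over the bounded cells of an arrangement is $O(\ell)$ \cite{DMS}; see also \cite{DSV}. The worst case is different. Deza, Terlaky and Zinchenko made it exponential in $\ell$ with redundant Klee--Minty cubes \cite{DTZcube}, and linear in $n$ already in the plane \cite{DTZsnake}. Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ} made it exponential in $\ell$ with $O(\ell)$ inequalities. They also showed that exponentially many segments may be needed to stay in a wide neighborhood of the path, a bound later extended to all self-concordant barriers \cite{AGV}.

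Shrink-Wrapping offers a different curve. It rests on the derivative relaxations of hyperbolicity cones \cite{RenHP}, and its global theory is due to Renegar \cite{RenSW}. Zinchenko \cite{Zin} studied the relaxation of order $\ell-1$, which passes through all vertices of $P$. He proved that near a nondegenerate optimum the trajectories are locally attracted to an invariant segment, the central line. He also traced them numerically on planar instances from \cite{DTZcube,DTZsnake}, where they were nearly straight and remote redundant constraints even appeared to help. This led him to the closing conjecture of \cite{Zin}: the total curvature of the trajectory is governed by $\ell$ rather than by $n$.

The one negative example in \cite{Zin} is the Megiddo--Shub simplex. There $n=\ell+1$ and the trajectory coincides with the central path. We know of no earlier lower bound for these trajectories that grows with $n$ in fixed dimension.

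In Section~\ref{SecBasics} we recall the setting and give two tools for solving the relaxation. In Section~\ref{SecCurv} we show that no function of $\ell$ bounds the total curvature: for every fixed $\ell\ge2$ it can be of order at least $n^{\ell-1}$, without redundant inequalities, on instances whose central path makes a single turn. In Section~\ref{SecFollow} we show that for fixed $\ell\ge3$ remote redundant constraints can force polynomially many segments on any path that follows the trajectory, even loosely and in any affine coordinates. There we also correct the convergence rate claimed in \cite{Zin} for the bisection scheme.

\section{Basics}\label{SecBasics}

\subsection{Relaxations and trajectories}

Write $s(y)=h-Gy$ for the vector of slacks and $p(y)=\prod_js_j(y)$. The \emph{central path} $\mathcal P$ consists of the maximizers $y(\nu)$, $\nu\ge0$, of $\nu f^Ty+\ln p(y)$ over $\intr P$. It starts at the \emph{analytic center} $\chi=y(0)$. A vertex is \emph{nondegenerate} if exactly $\ell$ inequalities are active at it.

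Let $E_j$ be the $j$th elementary symmetric polynomial, and let $./$ denote componentwise division. The $r$th derivative relaxation of the nonnegative orthant is the closed convex cone
\[
\mathcal K_r=\{z\in\R^n:\ \text{all roots of }\sigma\mapsto E_{n-r}(z+\sigma\one)\text{ are}\le0\}\supseteq\R^n_+,
\]
see \cite{RenHP}. For $d\in\intr P$ put
\[
R_d=\{x\in\R^\ell:\ s(x)./s(d)\in\mathcal K_r\}\supseteq P,\qquad
\Phi_d(x)=E_{n-r}(s(x)./s(d)),
\]
and let $x(d)$ maximize $f^Tx$ over $R_d$. In the slack variables, \eqref{LP} is a standard form LP with $m=n-\ell$ equations. The order $r=n-m-1$ chosen in \cite{Zin} is therefore
\[
r=\ell-1,
\]
and we keep this value throughout, with $\ell\ge2$.

\begin{fct}[{\cite[(2.2) and Theorem 3]{RenSW}}]\label{FactRen}
Let $\mathcal U$ be the set of $d\in\intr P$ such that $f^Tx$ has a maximizer over $R_d$ that lies outside $P$. Then $\mathcal U$ is open, the maximizer is unique for $d\in\mathcal U$, and $d\mapsto x(d)$ is analytic on $\mathcal U$.
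\end{fct}

\begin{defn}
The \emph{Shrink-Wrapping trajectory} $\mathcal D$ is the solution of
\[
\dot d=x(d)-d,\qquad d(0)=\chi .
\]
\end{defn}

Our lower bounds for $\mathcal D$ use only a compact initial arc, which we show to lie in $\mathcal U$. Both $\mathcal P$ and $\mathcal D$ commute with invertible linear changes of the variable $y$. The \emph{total curvature} $\kappa$ of a curve is the length of the path traced by its unit tangent. As in \cite{Zin}, we measure it in the Euclidean metric of $\R^\ell$.

\subsection{Solving the relaxation}

\begin{lem}\label{LemCert}
Let $d\in\intr P$. Suppose that one slack of $x$ is negative, all others are positive, and $\Phi_d(x)=0$.
\begin{itemize}
\item[\textup{(A)}] Near $x$ we have $R_d=\{\Phi_d\ge0\}$, and $\nabla\Phi_d(x)^T(d-x)>0$.
\item[\textup{(B)}] If also $\nabla\Phi_d(x)$ is a multiple of $f$ and $f^Tx>f^Td$, then $d\in\mathcal U$ and $x=x(d)$.
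\end{itemize}
\end{lem}

\begin{proof}
Let $z$ have one negative and $n-1$ positive entries. The polynomial
\[
q(\sigma)=E_{n-r}(z+\sigma\one)=\frac1{r!}\frac{d^r}{d\sigma^r}\prod_j(z_j+\sigma)
\]
has degree $n-r$ and, by Rolle's theorem, at least $n-r-1$ negative roots. Its remaining root is nonpositive exactly when $q(0)\ge0$. This describes $R_d$ near $x$. For $z=s(x)./s(d)$ the remaining root is $0$, so $q'(0)>0$. By Euler's identity,
\[
\nabla\Phi_d(x)^T(d-x)=\nabla E_{n-r}(z)^T(\one-z)=q'(0)-(n-r)q(0)>0 .
\]
In part B it follows that $\nabla\Phi_d(x)$ is a negative multiple of $f$. Hence $x$ maximizes $f^Tx$ over the convex set $R_d$, and Fact~\ref{FactRen} applies.
\end{proof}

The equations in this lemma are linear in $p$. To express this, define a linear functional $\Lambda$ on polynomials in $\sigma$ of degree at most $n$ by
\[
\Lambda[\sigma^j]=\lambda_j:=\binom{n-j}{r}.
\]

\begin{lem}\label{LemLambda}
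For $d\in\intr P$ and $g\in\R^\ell$,
\[
p(d)\,\Phi_d(d+g)=\Lambda[p(d+\sigma g)],\qquad
p(d)\,\partial_i\Phi_d(d+g)=\Lambda[\sigma\,(\partial_ip)(d+\sigma g)] .
\]
Moreover, $\Lambda[q]$ is a fixed linear combination of $q(1),q'(1),\dots,q^{(r)}(1)$, in which $q^{(r)}(1)$ has coefficient $(-1)^r/r!$.
\end{lem}

\begin{proof}
Write $s(d+g)./s(d)=\one+u$. Then $E_{n-r}(\one+u)=\sum_j\lambda_jE_j(u)$ and $p(d+\sigma g)=p(d)\sum_j\sigma^jE_j(u)$. This gives the first identity, and the second is its derivative in $g_i$. On $0\le j\le n$, $\lambda_j$ is a polynomial in $j$ with leading term $(-j)^r/r!$. The last claim follows by expanding it in the falling factorials $j(j-1)\cdots(j-i+1)$, which are the derivatives of $\sigma^j$ at $1$.
\end{proof}

\section{Pathological Shrink-Wrapping vs.\ the central path}\label{SecCurv}

We now state our \textbf{main result}.

\begin{thm}\label{ThmCurv}
Let $\ell,k\ge2$ be integers, let $\delta>0$, and put $n=2(\ell-1)(k+2)+4$. There are a simple polytope $P\subset\R^\ell$, given by its $n$ facet inequalities, and an objective $f$ with a unique maximizer, such that
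\[
\kappa(\mathcal D)\ge\pi k^{\ell-1}-\delta\qquad\text{and}\qquad\kappa(\mathcal P)\le\pi+\delta .
\]
\end{thm}

For fixed $\ell$ the first bound is $\Omega(n^{\ell-1})$. For polygons it reads $\kappa(\mathcal D)\ge\pi(n-8)/2-\delta$.

The two curves can differ so much because $\mathcal P$ is determined by derivatives of $p$ inside $P$, whereas Lemma~\ref{LemLambda} involves derivatives of $p$ at $x(d)$, which lies outside $P$. We first show that facets can encode arbitrary polynomials in $\nabla p$. We then choose polynomials that oscillate only where $\mathcal D$ evaluates them.

As in Klee--Minty cubes and other deformed products \cite{AZ}, each coordinate multiplies the number of oscillations of the preceding one. As in the planar example of \cite{DTZsnake}, unequal scaling of the coordinates converts oscillations into turns by nearly $\pi$.

\subsection{Encoding polynomials by facets}

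\begin{lem}\label{LemReal}
For $i=2,\dots,\ell$ let $\varphi_i$ be a real polynomial with $\varphi_i(0)=0$ and degree at most $k_i$, where $k_i\ge1$. For small $\epsilon>0$ there are simple polytopes $P_\epsilon\subset\R^\ell$ with analytic center $\mathbf 0$, given by $2+2\sum_i(k_i+1)$ facet inequalities, with the following properties.
\begin{itemize}
\item[\textup{(A)}] Two slacks are $1-y_1$ and $1+y_1$. All others tend to the constant $1$ as $\epsilon\to0$.
\item[\textup{(B)}] Let $\tilde p_\epsilon$ be the product of these other slacks. There are $\omega_i=\omega_i(\epsilon)>0$ such that, coefficientwise as $\epsilon\to0$,
\[
\omega_i^{-1}\partial_i\tilde p_\epsilon(y)\to\varphi_i(y_{i-1})-y_i,\qquad i=2,\dots,\ell .
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $\epsilon_2=\epsilon$, $\eta_i=\epsilon_i^{k_i+2}$ and $\epsilon_{i+1}=\eta_i^3$. Block $1$ consists of the slacks $1\pm y_1$. For $i\ge2$, block $i$ involves only $(u,v)=(y_{i-1},y_i)$. Fix distinct nodes $a_0,\dots,a_{k_i}\in(-1,1)$ with sum zero. Define $b_0,\dots,b_{k_i}$ by the Vandermonde system
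\[
\sum_jb_j(\epsilon_ia_j)^q=(k_i+1)\cdot(\text{coefficient of $u^q$ in }\varphi_i),\qquad q=0,\dots,k_i .
\]
Then $\sum_jb_j=0$ and $b_j=O(\epsilon_i^{-k_i})$. For bounded $u$, the geometric series gives
\begin{equation}\label{EqPartial}
\sum_j\frac{b_j}{1-\epsilon_ia_ju}=(k_i+1)\varphi_i(u)+O(\epsilon_i).
\end{equation}
Block $i$ consists of the slacks
\[
s_j^\pm=1-\epsilon_ia_ju+\eta_i^2b_jv\pm\eta_i(1-\epsilon_ia_j^2/2)\,v,\qquad j=0,\dots,k_i .
\]
Part A is clear. Since $\sum_ja_j=\sum_jb_j=0$, the sum of the logarithms of all slacks has zero gradient at $\mathbf 0$.

For part B, note that $\eta_ib_j=O(\epsilon_i^2)$. Hence, on bounded sets,
\[
\frac{\partial_v\ln(s_j^+s_j^-)}{2\eta_i^2}
=\frac{b_j(1-\epsilon_ia_ju+\eta_i^2b_jv)-(1-\epsilon_ia_j^2/2)^2v}{s_j^+s_j^-}
=\frac{b_j}{1-\epsilon_ia_ju}-v+O(\epsilon_i).
\]
Take $\omega_i=2(k_i+1)\eta_i^2$. By \eqref{EqPartial}, block $i$ contributes $\omega_i(\varphi_i(y_{i-1})-y_i+o(1))$ to $\partial_i\ln\tilde p_\epsilon$. Block $i+1$ contributes $O(\epsilon_{i+1})=o(\omega_i)$. As $\tilde p_\epsilon\to1$, the limit in part B holds locally uniformly. The degrees are bounded, so it holds coefficientwise.

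It remains to describe the faces. The inequality $s_j^\mp\ge0$ reads
\[
\pm\eta_iv\le1+\epsilon_i\big[(a_j^2/2+O(\epsilon_i))-(a_j+O(\epsilon_i))\,u\big],
\]
with error terms independent of $u$. By induction on $i$, on $P_\epsilon$ the right-hand sides are $1+o(1)$ and $|y_i|\le2/\eta_i$. So $P_\epsilon$ is bounded, and block $i$ has no active inequality when $|y_i|<1$.

The lines $a_j^2/2-a_ju$ are tangent to $-u^2/2$ at the nodes. Each of them is the only lowest one at its own node. No three are lowest together, and two are lowest together only at midpoints of consecutive nodes. These properties survive a small perturbation, with the breakpoints staying in $(-1,1)$.

Given an inequality of block $i\ge2$, take $y_{i-1}$ to be its node, choose $y_i$ to make it active, and set all other coordinates to $0$. This point is feasible and no other inequality is active at it. For block $1$ use $\pm e_1$. Thus the inequalities define distinct facets. Finally, a block has at most two active inequalities. If block $i$ has two, then $i\ge2$ and $|y_{i-1}|<1$, so block $i-1$ has none. Hence at most $\ell$ inequalities are active at any point, and $P_\epsilon$ is simple.
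\end{proof}

\subsection{Limiting dynamics}

Take $f=e_1$ and write $x=d+g$. By Lemma~\ref{LemLambda}, the equations of Lemma~\ref{LemCert} for $P_\epsilon$ are
\begin{equation}\label{EqEps}
\Lambda[p_\epsilon(d+\sigma g)]=0,\qquad
\omega_i^{-1}\Lambda[\sigma\,(\partial_ip_\epsilon)(d+\sigma g)]=0\quad(i\ge2),
\end{equation}
where $p_\epsilon=(1-y_1^2)\tilde p_\epsilon$. Put
\[
\psi(\sigma)=1-(d_1+\sigma g_1)^2,\qquad M_j=\Lambda[\sigma^{j+1}\psi].
\]
As $\epsilon\to0$, the polynomial system \eqref{EqEps} converges coefficientwise to
\begin{align}
\lambda_0(1-d_1^2)-2\lambda_1d_1g_1-\lambda_2g_1^2&=0,\label{EqBase}\\
M_0d_i+M_1g_i&=\Lambda[\sigma\psi(\sigma)\,\varphi_i(d_{i-1}+\sigma g_{i-1})]\quad(i\ge2).\label{EqChain}
\end{align}

Say that a $C^1$ function on a compact interval \emph{crosses once} if it is positive at the left end, negative at the right end, and has exactly one zero, which is simple. This property survives $C^1$-small perturbations.

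\begin{lem}\label{LemLimit}
Let $n$ be as in Theorem~\ref{ThmCurv}. There are $t_0>0$ and polynomials $\varphi_2,\dots,\varphi_\ell$ vanishing at $0$, with $\deg\varphi_2\le k+\ell$ and $\deg\varphi_i\le k$ for $i\ge3$, such that the following hold.
\begin{itemize}
\item[\textup{(A)}] The system \eqref{EqBase}--\eqref{EqChain} with $g=\dot d$ and $d(0)=\mathbf 0$ has a solution on $[0,t_0]$. Along it $|d_1|<1<d_1+g_1$, and the Jacobian of the system in $g$ is nonsingular. The function $\dot d_\ell$ takes nonzero values of alternating sign at $k^{\ell-1}+1$ successive times.
\item[\textup{(B)}] If $\gamma_1(u)=u$ and $\gamma_i=\varphi_i\circ\gamma_{i-1}$, then $\gamma_\ell'$ crosses once on $[0,1]$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The first coordinate.} The ratios $\lambda_{j+1}/\lambda_j=1-r/(n-j)$ are positive and strictly decreasing for $0\le j<n-r$. Since $n-1>2r$, the number $\xi=\sqrt{\lambda_0/\lambda_2}$ lies in $(1,2)$. Near $d_1=0$, equation \eqref{EqBase} has an analytic root $g_1=\xi-(\lambda_1/\lambda_2)d_1+O(d_1^2)$. This determines $d_1(t)$ for small $t$, and $x_1=d_1+g_1$ satisfies
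\begin{equation}\label{EqX1}
\xi-x_1(t)=\alpha t+O(t^2),\qquad\alpha=\xi(\lambda_1/\lambda_2-1)>0 .
\end{equation}
Now $\psi$ and $M_j$ are functions of $t$ that do not depend on the $\varphi_i$. Since $k+3\le n-r$, monotonicity of the ratios gives
\begin{equation}\label{EqMpos}
M_j(0)=\lambda_{j+1}-\frac{\lambda_0}{\lambda_2}\lambda_{j+3}>0,\qquad0\le j\le k .
\end{equation}
The Jacobian in $g$ is triangular, with diagonal entries $-2\lambda_1d_1-2\lambda_2g_1$ and $\pm M_1$. For small $t$ it is nonsingular and $|d_1|<1<x_1$. On such an interval, \eqref{EqChain} is a chain of linear differential equations for $d_2,\dots,d_\ell$.

\emph{The second coordinate.} Let $B_j(u)=u(\xi-u)^{r+j}$ for $0\le j\le k$. We claim that
\begin{equation}\label{EqOrder}
\Lambda[\sigma\psi(\sigma)B_j(d_1+\sigma g_1)]=-\beta_jt^j+O(t^{j+1}),\qquad
\beta_j=\binom{r+j}{r}\xi^{r+1}(\xi^2-1)\alpha^j>0 .
\end{equation}
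The argument of $\Lambda$ has degree at most $k+r+4\le n$. It equals
\[
U(\sigma)\big(\xi-x_1-(\sigma-1)g_1\big)^{r+j},\qquad U(\sigma)=\sigma\psi(\sigma)(d_1+\sigma g_1).
\]
Apply the last claim of Lemma~\ref{LemLambda} and Leibniz' rule. By \eqref{EqX1}, every term in which fewer than $r$ derivatives fall on the power is $O(t^{j+1})$. The remaining term is $\binom{r+j}{r}U(1)g_1^r(\xi-x_1)^j$, and $U(1)=\xi(1-\xi^2)+O(t)$. This proves \eqref{EqOrder}.

Define
\[
Z(u)=4k\,u(u+1)\cdots(u+k-1)=\sum_{j=1}^kZ_ju^j,\qquad
Y(\tau)=-Z(\tau-k+\tfrac12)=\sum_{j=0}^kY_j\tau^j .
\]
For small $\theta>0$ set $t_0=k\theta$ and
\[
\varphi_2=-M_1(0)\sum_{j=0}^k\frac{Y_j}{\beta_j\theta^j}B_j,\qquad
\varphi_i(u)=\sum_{j=1}^k\frac{M_1(0)}{M_j(0)}Z_ju^j\quad(i\ge3).
\]
The following estimates hold uniformly on $[0,t_0]$ as $\theta\to0$. By \eqref{EqOrder}, the right-hand side of \eqref{EqChain} for $i=2$ is $M_1(0)Y(t/\theta)+O(\theta)$. It is bounded, so Gronwall's inequality gives $d_2=O(\theta)$. Then $g_2=Y(t/\theta)+O(\theta)$.

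\emph{The remaining coordinates.} Let $i\ge3$, and suppose that $d_{i-1}=O(\theta)$ and $g_{i-1}=O(1)$. As $\varphi_i$ does not depend on $\theta$, the right-hand side of \eqref{EqChain} is
\[
\sum_{j=1}^k\frac{M_1(0)}{M_j(0)}Z_jM_j(t)\,g_{i-1}^j+O(\theta)=M_1(0)Z(g_{i-1})+O(\theta).
\]
As before, $d_i=O(\theta)$ and $g_i=Z(g_{i-1})+O(\theta)$. Writing $Z^{\circ j}$ for the $j$th iterate, we obtain
\begin{equation}\label{EqIter}
\dot d_\ell(\theta\tau)=Z^{\circ(\ell-2)}(Y(\tau))+O(\theta),\qquad0\le\tau\le k .
\end{equation}

Say that a continuous function makes $N$ \emph{sweeps} if its values at some $N+1$ successive points are alternately $\ge k$ and $\le-k$, in either order. At the points $\frac12-j$, $j=0,\dots,k$, the polynomial $Z$ has sign $(-1)^j$ and absolute value at least $k$. Thus $Y$ makes $k$ sweeps on $[0,k]$.

During a sweep a function takes all the values $\frac12-j$ in order, and during the next sweep it takes them in the reverse order. Composing with $Z$ therefore turns $N$ sweeps into $kN$ sweeps. So the main term of \eqref{EqIter} makes $k^{\ell-1}$ sweeps, and part A holds for small $\theta$.

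\emph{Part B.} Since $Y_k<0$, the polynomial $\theta^k\varphi_2(u)/u$ tends to a positive multiple of $(\xi-u)^{r+k}$. Also
\[
B_k'(u)=(\xi-u)^{r+k-1}\big(\xi-(r+k+1)u\big)
\]
crosses once on $[0,1]$. So for small $\theta$ we have $\varphi_2\ge0$ on $[0,1]$, and $\varphi_2'$ crosses once. For $i\ge3$, \eqref{EqMpos} shows that the coefficients of $u,\dots,u^k$ in $\varphi_i$ are positive. Hence $\varphi_i\ge0$ and $\varphi_i'>0$ on $[0,\infty)$. By the chain rule, $\gamma_\ell'$ is $\varphi_2'$ times a positive function.
\end{proof}

\subsection{Making the optimum unique}

The objective $e_1$ is maximized on a whole facet of $P_\epsilon$. The next lemma tilts it without adding a turn to the central path.

\begin{lem}\label{LemTilt}
Let $P$ be a simple polytope given by its facet inequalities, with $s_1=1-y_1$ and $\chi=\mathbf 0$. For $0\le u\le1$ let $\gamma(u)$ maximize $\sum_{j\ge2}\ln s_j$ on the slice $y_1=u$. Let $a\in\R^\ell$ be such that $a^T\gamma'$ crosses once on $[0,1]$ and $a^Ty$ has a unique minimizer $y^*$ on the facet $y_1=1$.

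Then, for all small $\rho>0$, the objective $f_\rho=e_1-\rho a$ has the unique maximizer $y^*$. Moreover, for every $b$ in some neighborhood of $a$, the function $b^Ty'(\nu)$ has exactly one zero along its central path.
\end{lem}

\begin{proof}
The first claim follows by comparing the finitely many vertices. Below, $C_1,C_2,C_3>0$ do not depend on $\rho$ or $\nu$.

Let $H$ be the Hessian of $-\ln p$ at $y$, and put $V(y)=H^{-1}e_1/(e_1^TH^{-1}e_1)$. This vector minimizes $\sum_{j\ge2}(Gv)_j^2/s_j(y)^2$ subject to $v_1=1$. Hence $V$ extends continuously to the relative interior of the facet $y_1=1$, and $V(\gamma(u))=\gamma'(u)$. Also $V$ is bounded on $\intr P$, because a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems \cite{BT}. Since $y'=H^{-1}f_\rho$,
\begin{equation}\label{EqSlope}
a^Ty'=(e_1^TH^{-1}e_1)\,a^TV(y)-\rho\,a^TH^{-1}a .
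\end{equation}

For $y=y(\nu)$ and any $z\in P$, the optimality condition for $y$ gives
\[
\nu f_\rho^T(z-y)+\sum_j\frac{s_j(z)}{s_j(y)}=n .
\]
Take $z=y^*$. As $f_\rho=\frac12(e_1+f_{2\rho})$ and $y^*$ maximizes $f_{2\rho}$, we get $s_1(y)\le2n/\nu$. Taking $z=\gamma(1)$, we get $1/s_j(y)\le C_1(1+\nu\rho)$ for $j\ge2$.

Now $e_1^TH^{-1}e_1\le s_1(y)^2$. Also $a^TH^{-1}a\ge a_i^2/H_{ii}$, where we may choose $i\ge2$ with $a_i\ne0$. So \eqref{EqSlope} yields
\[
\nu^2a^Ty'\le C_2-\frac{C_3\,\rho}{(\nu^{-1}+\rho)^2}.
\]
For $\nu\ge\rho^{-2/3}$ the right-hand side is at most $C_2-\frac14C_3\rho^{-1/3}$, which is below $-1$ for small $\rho$.

Next let $\nu_0\le\nu\le\rho^{-2/3}$. The point $y(\nu)$ maximizes $\sum_{j\ge2}\ln s_j-\nu\rho\,a^Ty$ on its slice $y_1=u$, where $u\ge1-2n/\nu_0$ and $\nu\rho\le\rho^{1/3}$. Fix $\nu_0$ large. For small $\rho$, the point $y(\nu)$ is then so close to $\gamma(1)$ that $a^TV(y)<0$. By \eqref{EqSlope}, again $a^Ty'<0$.

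For $\rho=0$ the central path is $\gamma(u(\nu))$ with $u'>0$ and $u(\nu)\to1$. Thus $a^Ty'$ crosses once on $[0,\nu_0]$ if $\nu_0$ is large, and this persists for small $\rho>0$.

Fix such a $\rho$. The optimum is unique and nondegenerate, so the Implicit Function Theorem, applied to the primal-dual central path equations, shows that $y$ is analytic in $1/\nu$ at $\nu=\infty$. Hence $\nu^2y'$ extends continuously to $[\nu_0,\infty]$, and $\nu^2a^Ty'$ is negative on this whole compact interval. Both this negativity and the single crossing on $[0,\nu_0]$ persist when $a$ is replaced by a nearby $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmCurv}]
Apply Lemma~\ref{LemReal} to the polynomials of Lemma~\ref{LemLimit}, with $k_2=k+\ell$ and $k_i=k$ for $i\ge3$. The number of facets is $2+2(k+\ell+1)+2(\ell-2)(k+1)=n$. We choose the remaining parameters one after another.

\emph{Choice of $\epsilon$.} Near the arc in Lemma~\ref{LemLimit}(A), the limiting system defines an analytic vector field $g(d)$, and its Jacobian in $g$ is nonsingular. By the Implicit Function Theorem, \eqref{EqEps} defines vector fields $g_\epsilon\to g$ in $C^1$ on a compact neighborhood of the arc. Their integral curves from $\mathbf 0$ converge to the arc in $C^1[0,t_0]$.

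So, for small $\epsilon$, the integral curve lies in $\intr P_\epsilon$, the point $x=d+g_\epsilon(d)$ has $x_1>1$, and all other slacks of $x$ are positive. By Lemma~\ref{LemCert}, this curve is an initial arc of $\mathcal D$ for the objective $e_1$. On it $\dot d_\ell$ alternates in sign at $k^{\ell-1}+1$ times.

The slice centers $\gamma^\epsilon(u)$ of $P_\epsilon$, defined as in Lemma~\ref{LemTilt}, solve $\omega_i^{-1}\partial_i\tilde p_\epsilon=0$ for $i\ge2$. The limiting equations $y_i=\varphi_i(y_{i-1})$ have a nonsingular Jacobian in $y_2,\dots,y_\ell$. Hence the perturbed equations have solutions converging in $C^2[0,1]$ to the curve in Lemma~\ref{LemLimit}(B). The factors of $\tilde p_\epsilon$ are positive at these solutions, so by strict concavity they are the slice centers. Fix $\epsilon$ so small that also $e_\ell^T(\gamma^\epsilon)'$ crosses once.

\emph{Choice of the objective.} Take a generic $a$ near $e_\ell$. Then Lemma~\ref{LemTilt} applies, and $a^T\dot d$ still alternates in sign at the same times. For $f=f_\rho$ the equations of Lemma~\ref{LemCert} are $\Phi_d=0$ and $f_1\partial_i\Phi_d=f_i\partial_1\Phi_d$ for $i\ge2$. At $\rho=0$ they are \eqref{EqEps}, up to positive factors. The same perturbation argument therefore preserves the alternation for small $\rho>0$. Fix such a $\rho$ for which Lemma~\ref{LemTilt} also holds.

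\emph{Choice of coordinates.} Let $S=I+Laa^T$ with $L>0$, and consider the LP with polytope $SP_\epsilon$ and objective $S^{-1}f_\rho$. Its two curves are $S\mathcal D$ and $S\mathcal P$. For every vector $v$ we have $Sv/L\to(a^Tv)a$ as $L\to\infty$. So at our $k^{\ell-1}+1$ times, the unit tangents of $S\mathcal D$ tend alternately to $\pm a/\|a\|$. This gives
\[
\liminf_{L\to\infty}\kappa(S\mathcal D)\ge\pi k^{\ell-1}.
\]

By Crofton's formula on the sphere, $\kappa(S\mathcal P)$ is $\pi$ times the average, over unit vectors $b$, of the number of zeros of $(Sb)^Ty'(\nu)$. The central path is semialgebraic, so for almost all $b$ this number is bounded by a constant independent of $b$ and $L$. If $a^Tb\ne0$, it equals $1$ for large $L$ by Lemma~\ref{LemTilt}. Dominated convergence gives $\kappa(S\mathcal P)\to\pi$. Taking $L$ large completes the proof.
\end{proof}

\begin{rem}
All the turns we count occur in a short initial time interval. The theorem is thus compatible with the attraction result of \cite{Zin}, which concerns trajectories that start in a narrow wedge around the central line.
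\end{rem}

\section{On following Shrink-Wrapping trajectories}\label{SecFollow}

The oscillations in Theorem~\ref{ThmCurv} are tiny compared with the width of the polytope, and an algorithm could ignore them. We now count segments instead, in the spirit of \cite{ABGJ} and of the straight line complexity of \cite{ADLNV}. The following notion does not depend on affine coordinates or on the scaling of the inequalities.

\begin{defn}
Let $A>0$. A polygonal path \emph{$A$-tracks} an arc of $\mathcal D$ if, for every point $d$ of the arc, it contains a point $y$ with $n^{-A}s(d)\le s(y)\le n^As(d)$.
\end{defn}

\begin{thm}\label{ThmSeg}
Fix $\ell\ge3$ and $A>0$. For every sufficiently large $n$ there is an LP in $\R^\ell$ with $n$ inequalities, most of them redundant, and a unique nondegenerate optimum, with the following property. Every polygonal path that $A$-tracks a certain compact initial arc of $\mathcal D$ has
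\[
\Omega\!\left(\frac{n^{1-1/\lceil\ell/2\rceil}}{\ln n}\right)
\]
segments. The implied constant depends only on $\ell$ and $A$.
\end{thm}

In dimension three the bound is $\Omega(\sqrt n/\ln n)$. The exponent tends to $1$ as $\ell$ grows.

\subsection{Remote redundant constraints}

It is observed in \cite{Zin} that many remote constraints make $R_d$ barely larger than $P$, and on the redundant Klee--Minty square this keeps $x(d)$ near the optimum. The effect is different when the objective is almost constant on a facet. Then the small bulge of $R_d$ over that facet acts as a barrier for the facet.

Let $Q\subset\R^r$ be a polytope given by $k$ strictly feasible inequalities with slacks $s_1,\dots,s_k$. Let $c^Ty$ have minimum $0$ and maximum at most $2$ on $Q$. In dimension $\ell=r+1$ consider
\begin{equation}\label{EqLift}
\min\Big\{y_0+\frac r{N^2}\,c^Ty:\ y\in Q,\ \ y_0\ge0,\ \ y_0\le N+1\ \text{(repeated $N$ times)}\Big\}.
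\end{equation}
Its analytic center is $(1,\chi_Q)$, where $\chi_Q$ is the analytic center of $Q$.

\begin{prop}\label{PropLift}
There is $C=C(r)$ such that the following holds whenever $T\ge2$ and $N\ge CkT$. The trajectory $(\mu(t),y(t))$ of \eqref{EqLift} exists in $\mathcal U$ for $0\le t\le T$. On this interval $\mu$ decreases, $\mu(t)\le e^{-t}$, and
\begin{itemize}
\item[\textup{(A)}] $c^Ty(t)\le16kT^2\mu(t)$;
\item[\textup{(B)}] $s_j(y(t))\ge s_j(z)/(36kT)$ for all $j$ and all $z\in Q$ with $c^Tz\le2\mu(t)$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\delta=\delta(r)>0$ be small and put $C=9/\delta$. Implied constants depend only on $r$. Note that $1/N\le\delta$.

\emph{Solving the relaxation.} Let $d=(\mu,y)$ with $0<\mu\le1$ and $y\in\intr Q$. Assume
\begin{equation}\label{EqGood}
2k\zeta<\delta N,\qquad\text{where }\ \Gamma=c^Ty/\mu\ \text{ and }\ \zeta=\sqrt{1+\Gamma/k}.
\end{equation}
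For $x\in\intr Q$ put $w_j=s_j(y)/s_j(x)$ and $\Sigma(x)=\sum_{j=1}^kw_j$. The set $X=\{x\in\intr Q:\Sigma(x)\le\delta N\}$ is compact and convex, and $\Sigma(y)=k<\delta N$.

Let $x\in X$ and $-1\le x_0<0$. Let $w$ be the vector of all slacks at $d$ divided by the slacks at $(x_0,x)$. It has one negative entry, $-W=\mu/x_0$. Its other entries form a vector $w^+$, consisting of $w_1,\dots,w_k$ and $N$ copies of $(N+1-\mu)/(N+1-x_0)=1+O(1/N)$. Hence
\[
E_i(w^+)=\frac{N^i}{i!}(1+O(\delta)),\qquad i\le r,
\]
and the same holds after deleting any one entry.

At $(x_0,x)$, the value of $\Phi_d$ is $E_r(w)$ divided by the product of the entries of $w$. So it is a positive multiple of
\[
\Psi=-E_r(w)=WE_{r-1}(w^+)-E_r(w^+).
\]
This is negative at $x_0=-1$ and positive for $x_0$ near $0$. It therefore has a root $x_0\in(-1,0)$, at which $W=\frac Nr(1+O(\delta))$. By Lemma~\ref{LemCert}(A), the root gives a boundary point of $R_d$. Since $(\mu,x)$ is an interior point, it is the lowest point of $R_d$ over $x$.

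Write $w_{-j}$ for $w$ with the entry $w_j$ deleted. At the root,
\[
\partial_{x_0}\Psi=\frac{W^2}{\mu}E_{r-1}(w^+)+O(N^{r-1})=\frac{N^{r+1}}{r\cdot r!\,\mu}(1+O(\delta)),\qquad
\nabla_x\Psi=\sum_{j=1}^kE_{r-1}(w_{-j})\frac{w_j}{s_j(x)}\nabla s_j,
\]
where
\[
E_{r-1}(w_{-j})=E_{r-1}(w^+_{-j})-WE_{r-2}(w^+_{-j})=\frac{N^{r-1}}{r!}(1+O(\delta)).
\]

Now minimize the objective of \eqref{EqLift} over $R_d\cap(\R\times X)$. The minimum is attained at one of the lowest points $(x_0,x)$ just described, and $d$ is a Slater point. For small $\delta$ we have $W\ge N/(2r)\ge1$, and the KKT conditions give
\begin{equation}\label{EqKKT}
c=\mu\sum_{j=1}^k(\gamma_j+\lambda)\frac{w_j}{s_j(x)}\nabla s_j,\qquad\tfrac12\le\gamma_j\le2 .
\end{equation}
Here $\lambda\ge0$ is the scaled multiplier of the constraint $\Sigma\le\delta N$. Take the inner product with $y-x$ and use $c^Tx\ge0$ to get
\[
\Gamma\ge\sum_j(\gamma_j+\lambda)(w_j^2-w_j).
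\]
If $\lambda>0$, then $\sum_j(w_j^2-w_j)\ge\sum_j(w_j-1)=\delta N-k>0$. So we may drop $\lambda$ from this inequality. Since $w_j^2-w_j\ge(w_j^2-1)/2$,
\[
\Gamma\ge\frac14\sum_jw_j^2-k\ge\frac{\Sigma(x)^2}{4k}-k,\qquad\text{that is,}\qquad\Sigma(x)\le2k\zeta .
\]
By \eqref{EqGood}, the constraint $\Sigma\le\delta N$ is inactive. Thus $\lambda=0$, and by convexity $(x_0,x)$ is optimal over all of $R_d$. In particular $d\in\mathcal U$. Taking the inner product of \eqref{EqKKT} with $z-x$, for $z\in Q$, now gives
\begin{equation}\label{EqGap}
c^Tx+\mu\sum_j\gamma_j\frac{s_j(y)s_j(z)}{s_j(x)^2}=c^Tz+\mu\sum_j\gamma_jw_j\le c^Tz+4k\zeta\mu .
\end{equation}

\emph{Integrating.} At $t=0$ we have $\zeta\le2$, so \eqref{EqGood} holds. As long as it holds, $\dot\mu=-\mu(1+1/W)$ and $\dot y=x-y$. Taking $z$ optimal in \eqref{EqGap} gives $c^Tx\le4k\zeta\mu$. Therefore
\[
2k\zeta\dot\zeta=\dot\Gamma=\frac{c^Tx}\mu+\frac\Gamma W\le4k\zeta+\frac{2rk\zeta^2}N,\qquad\text{so}\qquad\dot\zeta\le2+r\delta\le3 .
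\]
Hence $\zeta\le2+3t\le4T$ for $t\le T$, and $2k\zeta\le8kT<\delta N$. Also $e^{-2t}\le\mu\le e^{-t}$ and $s_j(y(t))\ge e^{-t}s_j(\chi_Q)$. The trajectory thus stays in a compact subset of $\mathcal U$ on which \eqref{EqGood} holds, so it exists up to time $T$. Part A follows from $\Gamma\le k\zeta^2$.

For part B fix $t_1\le T$ and $z\in Q$ with $c^Tz\le2\mu(t_1)$, and put $b=s_j(z)/(36kT)$. For $t\le t_1$ the right-hand side of \eqref{EqGap} is at most $18kT\mu$. Hence $s_j(x)^2\ge b\,s_j(y)$, and so $\frac d{dt}s_j(y)=s_j(x)-s_j(y)$ is positive whenever $s_j(y)<b$. Initially $s_j(\chi_Q)\ge s_j(z)/k\ge b$, because $\sum_is_i(z)/s_i(\chi_Q)=k$. It follows that $s_j(y(t_1))\ge b$.
\end{proof}

\subsection{Folded parabola}

We apply Proposition~\ref{PropLift} to a polytope with few inequalities whose projection approximates $\{0\le u\le\sqrt v\}$ over many orders of magnitude. The construction adapts the folding of Ben-Tal and Nemirovski \cite{BN} to hyperbolic rotations. It is also close to the polytopes of \cite{ABGJ}.

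Let $r\ge2$ and $q=\lfloor r/2\rfloor$. For an integer $K\ge2$ put $T=K^q$ and $T_i=K^{q-i}$. The variables are the first $r$ of $v_0,u_1,v_1,\dots,u_q,v_q$, and $u_0=1$ is a constant. For $1\le i\le q$ and $0\le j\le K$ let
\[
L_{ij}=e^{-jT_i/2}u_{i-1}+e^{jT_i/2}v_{i-1}+e^{-T}.
\]
Define $Q$ by nonnegativity of all variables, by $v_0\le1$, and by
\[
u_i\le L_{ij}\quad(j\text{ even}),\qquad v_i\le e^{-T_i/2}L_{ij}\quad(j\text{ odd}).
\]
The bounds on $v_q$ are omitted if $v_q$ is not a variable. There are $k\le r+1+q(K+1)$ inequalities, and the origin is a nondegenerate vertex.

\begin{lem}\label{LemFold}
Let $e^{-T}\le\mu\le1$. Some point of $Q$ has $v_0=\mu$ and $u_q\ge\sqrt\mu$. For $M\ge1$, every point of $Q$ with $v_0\le M\mu$ has $u_q\le2\cdot3^qM\sqrt\mu$.
\end{lem}

\begin{proof}
Let $\alpha_0=-\ln\mu$, and let $\alpha_i\in[0,T_i]$ be the distance from $\alpha_{i-1}$ to the nearest even multiple of $T_i$. The nearest odd multiple is then at distance $T_i-\alpha_i$. As $\alpha_{i-1}\in[0,KT_i]$, both distances are attained by multiples $jT_i$ with $0\le j\le K$.

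Put $\bar u_i=\sqrt\mu\,e^{\alpha_i/2}$ and $\bar v_i=\sqrt\mu\,e^{-\alpha_i/2}$, so that $\bar u_0=1$ and $\bar v_0=\mu$. At this point
\[
L_{ij}=2\sqrt\mu\cosh\frac{\alpha_{i-1}-jT_i}2+e^{-T},
\]
which is between $1$ and $3$ times $\sqrt\mu\,e^{|\alpha_{i-1}-jT_i|/2}$. So the least upper bound imposed on $u_i$ lies in $[\bar u_i,3\bar u_i]$, and that on $v_i$ lies in $[\bar v_i,3\bar v_i]$. In particular the point is feasible.

The $L_{ij}$ have positive coefficients. By induction, a point of $Q$ with $v_0\le M\mu$ therefore has $u_i\le3^iM\bar u_i$ and $v_i\le3^iM\bar v_i$. Finally, $0\le\alpha_q\le1$ gives $\sqrt\mu\le\bar u_q\le2\sqrt\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSeg}]
Here $q+1=\lceil\ell/2\rceil$. Take $K=\lfloor c_0n^{1/(q+1)}\rfloor$ and $N=n-k-1$. Since $kT=O(K^{q+1})$, a small $c_0=c_0(\ell)>0$ ensures $N\ge CkT$ for large $n$.

Let $c^Ty$ be $v_0$ plus a positive multiple of the sum of all variables. Choose the multiple so small that $v_0\le c^Ty\le v_0+e^{-T}$ on $Q$. Then \eqref{EqLift} has $n$ inequalities, and its unique optimum is the origin, a nondegenerate vertex.

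By Proposition~\ref{PropLift}, during $[0,T]$ the coordinate $\mu$ takes every value in $[e^{-T},1]$. At such a value, parts A and B together with Lemma~\ref{LemFold} give
\[
\frac{\sqrt\mu}{36kT}\le u_q\le32\cdot3^qkT^2\sqrt\mu .
\]
As $kT=O(n)$ and $T=o(n)$, for large $n$ we get $n^{-2}\sqrt\mu\le u_q\le n^2\sqrt\mu$.

Put $M=n^{A+2}$ and $L=3M^4$. Both $y_0$ and $u_q$ are slacks. So for each integer $0\le j\le T/(2\ln L)$, a path that $A$-tracks this arc contains a point $z_j$ with
\[
L^{-2j}/M\le y_0(z_j)\le ML^{-2j},\qquad L^{-j}/M\le u_q(z_j)\le ML^{-j}.
\]
No three of these points are collinear. Indeed, suppose that $z_i,z_j,z_{j'}$ are, with $i<j<j'$. The values $y_0(z_j)$ strictly decrease in $j$, so $z_j=\lambda z_i+(1-\lambda)z_{j'}$ with $0<\lambda<1$. Comparing the coordinates $y_0$ gives $\lambda\le M^2L^{2i-2j}$. Then
\[
u_q(z_j)\le M^3L^{i-2j}+ML^{-j'}\le2M^3L^{-j-1}<L^{-j}/M,
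\]
a contradiction. The path therefore has at least $T/(4\ln L)=\Omega(n^{q/(q+1)}/\ln n)$ segments.
\end{proof}

\begin{rem}
Theorem~\ref{ThmSeg} concerns paths that follow $\mathcal D$. It does not restrict methods that use the relaxations but leave the trajectory. Unlike Theorem~\ref{ThmCurv}, it makes no comparison with the central path.
\end{rem}

\subsection{Bisection near the central line}

The last proposition of \cite[Section 4]{Zin} treats the scheme
\[
d^{(i+1)}=d^{(i)}+\frac m{m+1}\big(x(d^{(i)})-d^{(i)}\big).
\]
For starting points close to the optimum and in a narrow wedge around the central line, it asserts that $x(d^{(i)})$ has error $O(2^{-2^i-i})$. The argument there gains a factor $2^{-i}$ at step $i$, and these factors multiply only to $2^{-i(i+1)/2}$. We show that this slower rate is the true one for the running example of \cite{Zin},
\[
\min\{y_1+y_2:\ y_1\ge0,\ y_2\ge0,\ y_1+y_2\le3\}.
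\]
Here $m=r=1$, the optimum is $\mathbf 0$, and the central line is $d_1=d_2$.

\begin{prop}
In this example let $d^{(0)}$ satisfy $d_1+d_2\le\frac12$ and $0<|d_1-d_2|\le\frac12(d_1+d_2)$. Then $\|x(d^{(i)})\|=2^{-i^2/2+O(i)}$. In particular, the convergence is not $R$-quadratic.
\end{prop}

\begin{proof}
For such a point $d$ put $S=d_1+d_2$, $D=|d_1-d_2|$ and $\varepsilon=D/S$. Let $\eta=(\sqrt{d_1}-\sqrt{d_2})^2$ and $R=3-S-\eta$. Then $\eta\le\varepsilon^2S$ and $2<R<3$. The point
\[
x=\frac{3(\sqrt{d_1}-\sqrt{d_2})}R\,\big(-\sqrt{d_1},\ \sqrt{d_2}\big)
\]
has one negative and two positive slacks. It satisfies
\[
\sum_j\frac{s_j(d)}{s_j(x)}=0,\qquad\frac{d_1}{x_1^2}=\frac{d_2}{x_2^2},\qquad x_1+x_2=-\frac{3\eta}R<0 .
\]
By Lemma~\ref{LemCert}, $x=x(d)$. Also $|x_1|+|x_2|=3D/R$.

At the next iterate $(d+x)/2$ we have $S^+=\frac12(S-3\eta/R)$ and $D^+=D(S+\eta)/(2R)$. Therefore
\[
\tfrac12S(1-2\varepsilon^2)\le S^+\le\tfrac12S,\qquad\tfrac16DS\le D^+\le\tfrac12DS,\qquad\varepsilon^+\le2S\varepsilon\le\varepsilon .
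\]
The hypotheses thus persist, and $\sum_i\varepsilon_i^2<\infty$. Hence $S_i=\Theta(2^{-i})$ and $D_{i+1}/D_i=\Theta(2^{-i})$, which gives $D_i=2^{-i^2/2+O(i)}$.
\end{proof}

\section{Conclusion}

The dimension does not control the total curvature of Shrink-Wrapping trajectories, even for polygons with no redundant inequality. The curvature of the central path does not control it either. From dimension three on, once redundant inequalities are allowed, the number of segments needed to track a trajectory also grows polynomially with $n$ in the worst case.

Both constructions use coefficients of very different magnitudes, so they do not exclude good behavior on well conditioned instances. We do not know whether the exponents $\ell-1$ and $1-1/\lceil\ell/2\rceil$ are optimal, or whether Theorem~\ref{ThmSeg} holds without redundant inequalities.

\end{document}
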